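# Mean Shift Filtering at High Resolution: Pinning, Sliding, and the Watershed Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what the joint spatial-range mean shift filter computes on a smooth, periodic, noise-free image sampled on an $N\times N$ lattice as $N\to\infty$. The two bandwidths shrink to zero in a fixed ratio, while the spatial one covers a growing number $\sigma$ of pixels. For the normal kernel, the number $c=\lim 2\pi^2\sigma^2/\log N$ divides the image into three explicit phases. Until it meets a phase boundary, a window either follows the steepest descent of an edge strength function, slides along one line of the pixel lattice, or remains pinned at its starting pixel. For $c<1$ the filter tends to the identity. For $c>1$ it flattens a fixed neighborhood of every nondegenerate extremum of a gray level image.

When the edge strength has nondegenerate critical points and $c$ exceeds an explicit constant, the filtered image converges to a piecewise constant one. Its tiles are the watershed basins of the edge strength, in the metric of the image graph, and for $c=\infty$ mean shift segmentation recovers these basins. The uniform spherical window gives the same filtered limit when $\sigma\gg N^{3/7}$. When $\sigma\ll N^{1/3}$, on a gray level image with almost everywhere nonsingular Hessian, nearly all uniform windows stop after one step.

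**Keywords:** mean shift; image smoothing; image segmentation; watershed; continuum limit; lattice pinning

## 1 Introduction

The mean shift filter of Comaniciu and Meer [9, 10] represents each pixel by its position and its color, runs the mean shift procedure [6, 12] from this point, and outputs the color found at convergence. Its first iteration is the bilateral filter [20]. In the later iterations the window moves across the image, which is what distinguishes the two methods. The user controls only the resolution of the analysis, i.e., the bandwidths.

What does the filter compute when the resolution becomes arbitrarily fine? A smoother whose bandwidth tends to zero is expected to return its input. A moving window, however, may travel many bandwidths before it stops. We show that, for a smooth image with nondegenerate edge strength and a sufficiently fine lattice, the limit is a piecewise constant image. Each pixel descends the edge strength and takes the color found at the bottom. This is the rule of Fairfield's toboggan enhancement [11], and its tiles are watershed basins [16], here taken in the metric of the image graph. Two segmentation methods built on different principles thus have the same form in the limit.

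The pixel lattice competes with this motion. It leaves a periodic ripple in the density estimate, which can stop the window in one direction or in both. For the normal kernel we locate the two transitions with their exact constants.

Earlier asymptotic results do not address the question. The consistency theorems for mean shift [2, 3] concern random samples from a density on the whole feature space, whereas the pixels of a smooth image form a lattice on a surface. The differential equations associated with neighborhood filters [5] describe a fixed window, applied repeatedly to a changing image; see also [4]. Paris and Durand [17] use a watershed technique to compute mean shift segmentations, but they apply it to the density estimate in feature space at a fixed bandwidth. Garreau [13] analyzes the related quickshift algorithm on noisy flat patches and at sharp edges. Comparing segmentation algorithms through their limits at infinite resolution was advocated in [7].

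Several of our tools are borrowed. The metric is the one introduced in low-level vision by Sochen, Kimmel, and Malladi [18]. Second order expansions of kernel averages on a manifold are standard [8], and the convergence of the Gaussian local mean to the projection on the manifold is quantified in [14]. Pinning of gradient flows by small oscillations is known from the theory of wiggly energies [1, 15]. To our knowledge, the limit of the mean shift filter, its three phases, and the thresholds between them are new.

In Section 2 the setting is defined and a single iteration is analyzed. In Section 3 the limiting trajectories are described. Section 4 derives the consequences for filtering and segmentation, and treats the uniform kernel. The scope of the results is discussed in Section 5.

## 2 The Mean Shift Procedure on a Sampled Image

### 2.1 The Joint Domain

Let $u:R^2\to R^p$ be a $\mathbb Z^2$-periodic image of class $C^4$, with $p=1$ for gray level and $p=3$ for color. Periodicity serves to remove the image border. The pixels are located at $k/N$, $k\in\mathbb Z^2$. The bandwidths are $h_s=h$ and $h_r=\lambda h$, with $\lambda>0$ fixed, and $\sigma=Nh$ is the spatial bandwidth in pixels. After rescaling the range, the data points are

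$$x_k=X(k/N),\qquad X(s)=(s,v(s)),\qquad v=u/\lambda. \tag{1}$$

For the normal kernel, the filter of [10, Sec.4.1] starts from a data point $y_0=X(s_0)$ and iterates

$$y_{j+1}=T(y_j),\qquad T(y)=\frac{\sum_k x_kw_k(y)}{\sum_k w_k(y)},\qquad w_k(y)=\exp\left(-\frac{\|x_k-y\|^2}{2h^2}\right). \tag{2}$$

We assume throughout that

$$N\to\infty,\qquad h\to0,\qquad \sigma\to\infty,\qquad \frac{2\pi^2\sigma^2}{\log N}\to c\in[0,\infty]. \tag{3}$$

Constants in $O(\cdot)$ do not depend on $N$ or $j$.

Let $f=(2\pi\sigma^2)^{-1}\sum_kw_k$ be the density estimate. Jensen's inequality, applied with the weights $w_k(y)$, gives the familiar ascent property

$$\log f(T(y))\ \ge\ \log f(y)+\frac{\|T(y)-y\|^2}{2h^2}. \tag{4}$$

Since $f$ is bounded, the steps tend to zero. For finite data the sequence (2) is known to converge [21]. We do not need this fact, and call *convergence point* any accumulation point of $\{y_j\}$, with positions taken modulo $\mathbb Z^2$. The filtered image $\hat u_N(s)$ is $\lambda$ times the range part of a convergence point of the pixel nearest to $s$.

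The metric of the image graph and the *edge strength* are

$$M(s)=I+\mathrm Dv(s)^\top\mathrm Dv(s),\qquad E(s)=\tfrac12\log\det M(s). \tag{5}$$

For a gray level image $E=\frac12\log(1+\|\nabla u\|^2/\lambda^2)$, an increasing function of the gradient magnitude. The number of pixels per unit area of the graph is proportional to $e^{-E}$, so the data is densest where $E$ is smallest. We write $\Lambda=1+\max\|\mathrm Dv\|^2$, so that the eigenvalues of $M$ lie in $[1,\Lambda]$.

### 2.2 A Single Iteration

To a lattice frequency $\ell\in\mathbb Z^2$ associate

$$q_s(\ell)=\ell^\top M(s)^{-1}\ell,\qquad \alpha_\ell(s)=\exp\left(-2\pi^2\sigma^2q_s(\ell)\right).$$

The ripple left by the lattice is described by the theta function

$$\vartheta_s(\theta)=\sum_{\ell\in\mathbb Z^2}\alpha_\ell(s)\cos(2\pi\,\ell^\top\theta), \tag{6}$$

where $\theta$ is the position in pixels. With $\eta=\exp(-2\pi^2\sigma^2/\Lambda)$, both $\vartheta_s-1$ and $\nabla_\theta\vartheta_s$ are $O(\eta)$.

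**Lemma 1** *For large $N$, every iterate of (2) has the form $y_j=X(s_j)+n_j$, where $n_j$ is normal to the graph at $X(s_j)$ and $\|n_j\|=O(h^2)$. Moreover,*

$$s_{j+1}=s_j+h^2M(s_j)^{-1}\Big[-\nabla E(s_j)+N\,\nabla_\theta\log\vartheta_{s_j}(Ns_j)+O(h^2+\sigma^7\eta)\Big], \tag{7}$$

$$f(y_j)=e^{-E(s_j)}\big[\vartheta_{s_j}(Ns_j)+O(h)\big]. \tag{8}$$

The proof is given in the Appendix. The bracket in (7) contains two forces. The first pulls the window away from edges and is of order one. The second has a component of size $N\alpha_\ell=N^{1-cq_s(\ell)+o(1)}$ for each frequency $\ell\ne0$ (when $c$ is finite). A frequency is therefore negligible if $cq_s(\ell)>1$, and stronger than the edge force if $cq_s(\ell)<1$.

## 3 The Limiting Trajectories

Let $\mu_1(s)$ be the minimum of $q_s$ over the nonzero integer vectors. Let $\mu_2(s)$ be the minimum over those not parallel to a chosen minimizer. These successive minima are continuous in $s$, and

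$$1/\Lambda\le\mu_1\le\mu_2\le1. \tag{9}$$

They define three open sets, the *phases*, each with its own velocity field $V$.

| Phase | Condition | Admissible directions | Velocity $V(s)$ |
|---|---|---|---|
| free | $1<c\mu_1$ | all | $-M^{-1}\nabla E$ |
| sliding | $c\mu_1<1<c\mu_2$ | multiples of $e$ | $-\dfrac{e^\top\nabla E}{e^\top Me}\,e$ |
| pinned | $c\mu_2<1$ | none | $0$ |

In the sliding phase the minimizer $\ell$ of $q_s$ is unique up to sign, and hence constant on each connected component. The vector $e$ is a unit vector orthogonal to $\ell$. In every phase $V$ is the steepest descent of $E$, in the metric $M$, within the admissible directions.

**Theorem 1** *Use the normal kernel and assume (3). Let $\Omega$ be a connected component of a phase, and let the starting pixels $s_0$ converge to $a\in\Omega$. Let $\varphi$ solve $\dot\varphi=V(\varphi)$, $\varphi(0)=a$.*

*(a) If $\varphi([0,t^*])\subset\Omega$, then*

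$$\max_{jh^2\le t^*}\big\|y_j-X(\varphi(jh^2))\big\|\to0. \tag{10}$$

*(b) Suppose that $\varphi$ stays in $\Omega$ and converges to a point $a^*\in\Omega$ which is a nondegenerate local minimum of $E$ along the admissible directions. Then (10) holds with the supremum over all $j\ge0$. In particular, the filtered value tends to $u(a^*)$.*

*(c) In the pinned phase $N\sup_j\|y_j-y_0\|\to0$, i.e., the window moves by a vanishing fraction of a pixel.*

The proof is given in the Appendix.

The sliding phase occurs at edges. At a point of a gray level image where $\nabla v=(\gamma,0)$, we have $\mu_1=1/(1+\gamma^2)$ and $\mu_2=1$. For $1<c<1+\gamma^2$ the window can move along its column of pixels but cannot change column. If the gradient has magnitude $\gamma>\sqrt2$ and points along the diagonal, the minimizer is $\ell=(1,1)$, and sliding takes place along the other diagonal. In general

$$q_s(\ell)=\ell_\perp^2+\frac{\ell_\parallel^2}{1+\|\nabla v\|^2},$$

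where $\ell_\parallel$ and $\ell_\perp$ are the components along and across the gradient. On a steep edge, the direction of motion is thus a rational approximation of the direction of the edge.

## 4 Applications

### 4.1 The Threshold for Smoothing

The bandwidth at which the filter begins to change a gray level image depends neither on the image nor on $\lambda$. It is

$$\sigma=\frac{\sqrt{\log N}}{\pi\sqrt2}\quad\text{pixels}. \tag{11}$$

**Corollary 1** *Use the normal kernel and assume (3). If $c<1$, then $\hat u_N\to u$ uniformly. If $c>1$ and $p=1$, every nondegenerate critical point $a^*$ of $u$ has a neighborhood, independent of $N$, on which $\hat u_N$ converges uniformly to the constant $u(a^*)$.*

Indeed, for $c<1$ the whole image is pinned by (9), and Theorem 1(c) applies to every convergent sequence of pixels. At a critical point of $u$ we have $M=I$ and $\mu_1=1$, so for $c>1$ the point lies in the free phase. The Hessian of $E$ there is $(\mathrm D^2v)^2$, which is positive definite. Theorem 1(b) therefore applies throughout a small sublevel neighborhood of $a^*$.

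### 4.2 Relation to the Watershed

Assume that all critical points of $E$ are nondegenerate. The solution of $\dot\varphi=-M^{-1}\nabla E$ started at $s$ then converges to a critical point $\Phi(s)$. The sets $\Phi^{-1}(a^*)$, for $a^*$ a local minimum, are the *watershed basins* of $E$ in the metric $M$. They are open and finite in number modulo $\mathbb Z^2$. By the stable manifold theorem they cover the image up to a null set.

Mean shift segmentation [10, Sec.4.2] links convergence points which are closer than $h_s$ in position and $h_r$ in range, and gives one label to each connected group. We omit its optional removal of small regions.

**Theorem 2** *Use the normal kernel and assume (3). Let the critical points of $E$ be nondegenerate, and let $c\mu_1(s)>1$ for all $s$, which holds when $c>\Lambda$. Let $Q$ be a compact subset of the union of the basins.*

*(a) $\hat u_N\to u\circ\Phi$ uniformly on $Q$. Hence the filtered image converges almost everywhere to a piecewise constant image.*

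*(b) If $c=\infty$, the error in (a) is $O(h^2)$. For large $N$, two pixels of $Q$ receive the same label if and only if they lie in the same basin.*

The proof is given in the Appendix. For a gray level image, the tiles correspond to the local minima of $\|\nabla u\|$, whatever the value of $\lambda$. The ratio of the bandwidths affects only the boundaries between the tiles. As $\lambda\to\infty$, the field $-\lambda^2M^{-1}\nabla E$ tends to $-\frac12\nabla\|\nabla u\|^2$, which defines the ordinary watershed of the gradient magnitude.

All three phases are visible in the image

$$u(s)=\sin2\pi s^{(1)}+\sin2\pi s^{(2)},$$

where $s^{(1)},s^{(2)}$ are the coordinates of $s$. Put $\gamma=2\pi/\lambda$.

- For $c<1$, the filtered image tends to $u$.
- For $1<c<1+\gamma^2$, it tends to $\sin2\pi s^{(1)}+1$ near the point $(0,\frac14)$. There the image is flattened along the edge and left intact across it.
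- For $c>1+2\gamma^2$, the limit consists of four tiles, with values $2,0,0,-2$.

### 4.3 The Uniform Kernel

Most experiments in [10] use a uniform kernel, for which $T(y)$ is the mean of the data points in a window centered at $y$. In the coordinates (1) we consider three windows: the ball of radius $h$, as in [9], and the products of the range interval $[-h,h]$ with the disk of radius $h$ or with the square $[-h,h]^2$. The lattice now has a much stronger effect.

**Theorem 3** *Use a uniform kernel and assume (3).*

*(a) Let $p=1$, let $\det\mathrm D^2u\ne0$ almost everywhere, and let $\sigma=o(N^{1/3})$. For each of the three windows, all but $o(N^2)$ of the $N^2$ pixels satisfy $y_2=y_1$. For these pixels $y_1$ has the same position as $y_0$, and its range part differs by $O(h^2)$.*

*(b) Let the window be the ball, let $p$ be arbitrary, and let $\sigma/N^{3/7}\to\infty$. Then parts (a) and (b) of Theorem 1 hold with the whole image in the free phase and with time step $h^2/4$ in place of $h^2$. If the critical points of $E$ are nondegenerate, the conclusion of Theorem 2(a) holds.*

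The proof is given in the Appendix. The normal kernel and the uniform ball thus lead to the same limit. The first reaches it with a bandwidth of order $\sqrt{\log N}$ pixels, while on the images of part (a) the second needs a power of $N$.

The restriction to the ball in part (b) is necessary. With the disk times interval window, a pixel where $\|\mathrm Dv\|<1$ sees, for large $N$, every pixel of its disk. Its position never changes, so the filter tends to the identity on this region.

## 5 Discussion

In the free phase the window takes steps of order $h^2$, and needs of order $h^{-2}$ iterations to cross a basin. The limit therefore describes the procedure run to convergence. A fixed number of iterations, or a stopping tolerance much larger than $h^2$, returns the input image in the limit.

Three questions are left open. First, Theorem 1 follows a trajectory only until it reaches a phase boundary. Second, the exponents $1/3$ and $3/7$ in Theorem 3 do not meet. The Fourier coefficients of the Epanechnikov kernel at the lattice frequencies are of order $\sigma^{-5/2}$, and comparing them with $1/N$ suggests that the watershed limit sets in at $\sigma\approx N^{2/5}$. We have no proof of this. Third, noise, quantization of the range, and discontinuities of $u$ are not covered. The first two add their own ripple to the density estimate and may raise the thresholds.

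## Appendix

### Proof of Lemma 1

Fix $s$, and put $A=\mathrm DX(s)$, so that $M=A^\top A$. Define

$$B(z)=\mathrm D^2X(s)[z,z],\qquad C(z)=(Az)^\top B(z).$$

Let $Z$ be a normal vector with mean zero and covariance $M^{-1}$. Let $b=\mathbb E B(Z)$, and let $b_\perp=b-AM^{-1}A^\top b$ be its normal component.

Write $X_i$, $X_{ik}$ for partial derivatives and $M^{mk}$ for the entries of $M^{-1}$. From (5) we have $\partial_iE=\sum_{m,k}M^{mk}X_m^\top X_{ik}$. Gaussian integration by parts gives

$$\mathbb E[ZC(Z)]=M^{-1}\mathbb E\nabla C(Z)=M^{-1}(A^\top b+2\nabla E),$$

and therefore

$$\tfrac12\,\mathbb E\big[B(Z)-C(Z)AZ\big]=\tfrac12b_\perp-AM^{-1}\nabla E. \tag{A.1}$$

Set $K_0=1+\frac12\max_s\|b\|$. Suppose that $y=X(s)+h^2\nu$, with $A^\top\nu=0$ and $\|\nu\|\le K_0$. This holds for $y_0$ with $\nu=0$, and we show that it is inherited by $T(y)$.

The pixels are the points $s+hz$ with $z\in\sigma^{-1}(\mathbb Z^2-Ns)$. For a polynomial $P$ define the sum over this lattice

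$$S[P]=\frac{\sqrt{\det M}}{2\pi\sigma^2}\sum_zP(z)\,e^{-z^\top Mz/2}.$$

The Poisson summation formula gives

$$S[1]=\vartheta_s(Ns),\qquad S[z]=\sigma M^{-1}\nabla_\theta\vartheta_s(Ns),\qquad S[P]=\mathbb EP(Z)+O(\sigma^{\deg P}\eta). \tag{A.2}$$

The second identity is the derivative of the first with respect to $\theta$, at fixed $M$.

Taylor's formula reads

$$X(s+hz)-X(s)=hAz+\tfrac12h^2B(z)+h^3B_3(z)+O(h^4\|z\|^4),$$

with $B_3$ a homogeneous cubic. Since $A^\top\nu=0$,

$$\frac{\|X(s+hz)-y\|^2}{h^2}=z^\top Mz+hC(z)+h^2P_4(z)+O\big(h^3(1+\|z\|)^8\big), \tag{A.3}$$

where $P_4$ is an even polynomial of degree at most four with bounded coefficients. For small $h$, both the left side and $z^\top Mz$ are at least $\frac12\|z\|^2-1$, as is seen from the spatial coordinates alone. Expanding the exponential, the weight of the pixel is

$$w=e^{-z^\top Mz/2}\Big(1-\tfrac12hC(z)+h^2P_6(z)\Big)+O\big(h^3e^{-\|z\|^2/8}\big),$$

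with $P_6$ even and of degree at most six. Normalize the sums as in $S$. The total weight is

$$\vartheta_s(Ns)+O(h\sigma^3\eta+h^2),$$

because $C$ is odd. This proves (8). The weighted sum of $X(s+hz)-X(s)$ is

$$hA\,S[z]+\tfrac12h^2S[B-C\,Az]+h^3S[P_7]+O(h^4),$$

where $P_7$ is odd and of degree at most seven, so that $S[P_7]=O(\sigma^7\eta)$.

Put $\varepsilon=h^2+\sigma^7\eta$, which tends to zero. Dividing the two sums, and using (A.1), (A.2) and $h\sigma=h^2N$, we obtain

$$T(y)-X(s)=A\tau+\tfrac12h^2b_\perp+O(h^2\varepsilon),\qquad \tau=h^2M^{-1}\big[-\nabla E+N\nabla_\theta\log\vartheta_s(Ns)\big]. \tag{A.4}$$

Here $\|\tau\|=O(h^2+h\sigma\eta)$, and hence $\|T(y)-X(s)\|^2=O(h^2\varepsilon)$.

In a uniform neighborhood of the graph, the parameter of the nearest point on the graph is a function with bounded second derivatives. Its derivative at $X(s)$ is $M^{-1}A^\top$. The point nearest to $T(y)$ is therefore $X(s')$ with $s'=s+\tau+O(h^2\varepsilon)$, which is (7). Finally,

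$$T(y)-X(s')=\tfrac12h^2b_\perp+O(h^2\varepsilon)$$

is normal to the graph at $X(s')$, and its length is at most $K_0h^2$ for large $N$. ∎

### Proof of Theorem 1

We use the following standard property of Euler schemes.

**Lemma 2** *Let $V$ be the free field on the plane, or the sliding field on a line of direction $e$. Let $\varphi$ be a solution, and let $U$ be a neighborhood of $\varphi([0,t^*])$. Suppose that $\tau_N\to0$, that $r_0\to\varphi(0)$, and that*

$$r_{j+1}=r_j+\tau_N\big(V(r_j)+o(1)\big)$$

*uniformly in $j$, as long as $r_0,\dots,r_j\in U$. Then $\max_{j\tau_N\le t^*}\|r_j-\varphi(j\tau_N)\|\to0$. If $\varphi$ converges to a nondegenerate local minimum $a^*$ of $E$ on the plane or line, and $U$ is a neighborhood of the closure of the whole path, the maximum may be taken over all $j$.*

The first claim is the discrete Gronwall inequality, since $V$ is Lipschitz. For the second, let $U_\beta$ be the component of $\{E<E(a^*)+\beta\}$ containing $a^*$, with $\beta$ small. On $U_\beta\setminus U_{\beta/2}$ the quantity $V^\top\nabla E$ is bounded above by a negative constant, so for large $N$ every step taken there decreases $E$. The steps are $o(1)$, and thus the sequence cannot leave $U_\beta$ after entering it. By the first claim it enters $U_\beta$ by a fixed time, after which $\varphi$ also stays there. The diameter of $U_\beta$ tends to zero with $\beta$, which proves the lemma.

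We now prove the theorem. Let $U\subset\Omega$ be a compact neighborhood of the closure of the relevant part of the path. Since $\|n_j\|=O(h^2)$ and $X$ is Lipschitz, it is enough to follow $s_j$. From (7),

$$\|s_{j+1}-s_j\|=O\big(h^2(1+N\eta)\big). \tag{A.5}$$

*Free phase.* On $U$ we have $cq_s(\ell)\ge c\min_U\mu_1>1$ for all $\ell\neq0$, and also $q_s(\ell)\ge\|\ell\|^2/\Lambda$. Hence $N\sum_{\ell\ne0}\|\ell\|\alpha_\ell\to0$ uniformly on $U$. Equation (7) becomes $s_{j+1}=s_j+h^2(V(s_j)+o(1))$, and Lemma 2 applies.

*Sliding phase.* Let $\ell$ be the minimizer, which is a primitive vector, and write $\alpha=\alpha_\ell(s_j)$. Uniformly on $U$ we have $N\alpha\to\infty$ and $\sigma^2\alpha\to0$. As in the free phase, the frequencies not parallel to $\ell$ contribute $o(1)$ to the bracket in (7). The frequencies $\pm m\ell$ have amplitude $\alpha^{m^2}$.

Put $\psi_j=N\ell^\top(s_j-s_0)$. Because $Ns_0\in\mathbb Z^2$, equation (7) takes the form

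$$M(s_j)(s_{j+1}-s_j)=h^2\big[-\nabla E(s_j)-\beta_j\ell+o(1)\big],\qquad \beta_j=4\pi N\alpha\big(\sin2\pi\psi_j+o(1)\big), \tag{A.6}$$

where $\beta_j$ is a scalar. Multiplying by $N\ell^\top M(s_j)^{-1}$ and using $N\alpha\to\infty$ gives

$$\psi_{j+1}-\psi_j=-4\pi\sigma^2\alpha\,q_{s_j}(\ell)\big(\sin2\pi\psi_j+o(1)\big).$$

This increment is $o(1)$, and it points toward zero when $\frac18\le|\psi_j|\le\frac14$. Since $\psi_0=0$, the bound $|\psi_j|\le\frac14$ holds up to and including the first exit of $s_j$ from $U$.

Write $s_j=s_0+\xi_je+\zeta_j\ell$, so that $|\zeta_j|\le1/N$. Let $\kappa=e^\top M\ell/e^\top Me$, a Lipschitz function of $s$. Multiplying (A.6) by $e^\top$ removes the large term $\beta_j\ell$, and leaves

$$\xi_{j+1}-\xi_j+\kappa(s_j)(\zeta_{j+1}-\zeta_j)=h^2\big(e^\top V(s_j)+o(1)\big).$$

The increment of $\xi_j+\kappa(s_j)\zeta_j$ differs from the left side by $\zeta_{j+1}(\kappa(s_{j+1})-\kappa(s_j))$. By (A.5) this difference is $O(h^2(N^{-1}+\eta))=o(h^2)$.

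Consequently the points $r_j=a+(\xi_j+\kappa(s_j)\zeta_j)\,e$, which lie on a fixed line, satisfy

$$\|r_j-s_j\|=o(1),\qquad r_{j+1}=r_j+h^2\big(V(r_j)+o(1)\big).$$

These relations persist as long as $r_j$ remains in a slightly smaller neighborhood than $U$, since then $s_j\in U$. Lemma 2 applies to $r_j$, and the conclusion transfers to $s_j$.

*Pinned phase.* Here $c<\infty$, so $\sigma=O(\sqrt{\log N})$. There are independent vectors $\ell_1,\ell_2$ and a number $\delta>0$ such that $\alpha_{\ell_i}\ge N^{-1+\delta}$ near $a$ for large $N$.

Put $\theta_j=N(s_j-s_0)$. Fix $\rho\in(0,1)$ such that $|\ell_i^\top\theta|\le\frac12$ whenever $\|\theta\|\le\rho$, and suppose that $\|\theta_j\|\le\rho$. All coefficients in (6) are positive, and $Ns_0\in\mathbb Z^2$. Therefore

$$\vartheta_{s_j}(Ns_j)\le\vartheta_{s_j}(0)-2N^{-1+\delta}\sum_{i=1}^2\big(1-\cos2\pi\ell_i^\top\theta_j\big)\le\vartheta_{s_j}(0)-K_1N^{-1+\delta}\|\theta_j\|^2,$$

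with a constant $K_1>0$. As $\|s_j-s_0\|\le1/N$, we also have

$$E(s_j)-E(s_0)=O(1/N),\qquad \vartheta_{s_j}(0)-\vartheta_{s_0}(0)=O(\sigma^2\eta/N)=O(1/N).$$

By (4), $f(y_j)\ge f(y_0)$. Substituting these estimates into (8) gives $N^{-1+\delta}\|\theta_j\|^2=O(h)$, that is,

$$\|\theta_j\|^2=O(\sigma N^{-\delta})=o(1).$$

By (A.5), $\|\theta_{j+1}-\theta_j\|=O(\sigma^2/N+\sigma^2\eta)=o(1)$. Thus $\|\theta_{j+1}\|\le\rho$, and by induction $\sup_j\|\theta_j\|\to0$. Together with $N\|n_j\|=O(\sigma^2/N)\to0$, this proves (c). Parts (a) and (b) in the pinned phase follow. ∎

### Proof of Theorem 2

The whole image is in the free phase. Theorem 1(b) applies to every sequence of pixels converging to a point of $Q$, and shows that their convergence points tend to the corresponding $X(a^*)$. Compactness of $Q$ gives (a).

If $c=\infty$, then $\eta$ is smaller than every power of $N$. Since $\sigma\le N$ and $h\ge1/N$, we have $N\eta+\sigma^7\eta=O(h^2)$. Equation (7) becomes

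$$s_{j+1}-s_j=-h^2M^{-1}\big[\nabla E(s_j)+O(h^2)\big].$$

For fixed $N$ the left side tends to zero by (4). Hence $\limsup_j\|\nabla E(s_j)\|=O(h^2)$ for every starting pixel, whether or not it lies in $Q$. By nondegeneracy, each convergence point is within $O(h^2)$ of $X(a')$ for some critical point $a'$.

For large $N$, two convergence points attached to the same critical point are closer than $h$, and are linked. Points attached to different critical points are separated by a fixed distance, and are not linked. The groups therefore correspond to critical points. By the proof of (a), a pixel $s\in Q$ is attached to $\Phi(s)$. This proves (b). ∎

### Proof of Theorem 3

*(a)* Let $s$ be a pixel and $g=\nabla v(s)$. Consider a window centered at $(s,v(s)+t)$, with $|t|\le Kh^2$ and $K=\max\|\mathrm D^2v\|$. It contains the pixel $s+hz$, $z\in\sigma^{-1}\mathbb Z^2$, exactly when

$$z\in\Sigma\qquad\text{and}\qquad |v(s+hz)-v(s)-t|\le h\rho(z).$$

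Here $\Sigma$ is the unit disk or the square $[-1,1]^2$. The function $\rho$ is $\sqrt{1-\|z\|^2}$ for the ball, and $1$ for the product windows. The left side of the inequality, divided by $h$, is within $2Kh$ of $|g^\top z|$.

Call the pixel *good* if $\big||g^\top z|-\rho(z)\big|>2Kh$ for every lattice point $z\in\Sigma$. For a good pixel the window contains exactly the $z\in\Sigma$ with $|g^\top z|<\rho(z)$, for every such $t$. This set contains the origin and is symmetric about it. The mean is therefore $(s,v(s)+t_1)$ with $|t_1|\le Kh^2$. The second window contains the same pixels as the first, and $y_2=y_1$.

If a pixel is not good, then for some lattice point $z$ every $s'$ in its cell of side $1/N\le h$ satisfies

$$\big||\nabla v(s')^\top z|-\rho(z)\big|=O(h).$$

Since $\nabla v$ is bounded and $\rho$ is close to one near the origin, $\|z\|$ is bounded below by a positive constant. For each of the $O(\sigma^2)$ possible $z$, the gradient $\nabla v(s')$ is thus confined to two strips of width $O(h)$ inside a fixed disk. The union of these strips has area $O(\sigma^2h)=O(\sigma^3/N)\to0$.

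As $\det\mathrm D^2v\ne0$ almost everywhere, the image under $\nabla v$ of Lebesgue measure on the unit square is absolutely continuous. The total area of the cells which are not good therefore tends to zero.

*(b)* Use the notation of the proof of Lemma 1, with $y=X(s)+h^2\nu$. Define

$$\Gamma(r)=\{z:\ \|z\|\le3,\ z^\top Mz+hC(z)\le r\}.$$

A pixel in the window has $\|z\|\le2$. By (A.3), the window contains all lattice points of $\Gamma(1-Kh^2)$ and only lattice points of $\Gamma(1+Kh^2)$, for a suitable constant $K$.

For small $h$ and $r$ near one, $\Gamma(r)$ is a smooth convex domain whose curvature is bounded above and away from zero, uniformly. For a polynomial $P$, the Fourier transform of $P\,1_{\Gamma(r)}$ is then $O(\|\xi\|^{-3/2})$. This follows from the divergence theorem and van der Corput's lemma [19, Chap.VIII].

We apply the classical smoothing argument for lattice points. Assume first that $P\ge1$ on $\|z\|\le3$. Let $\chi_\delta$ be a fixed smooth probability density, rescaled to the disk of radius $\delta$. For a constant $K'$,

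$$(1-K'\delta)\,\big(P1_{\Gamma(r-K'\delta)}\big)*\chi_\delta\ \le\ P1_{\Gamma(r)}\ \le\ (1+K'\delta)\,\big(P1_{\Gamma(r+K'\delta)}\big)*\chi_\delta.$$

Poisson summation of the two bounds shows that $\sigma^{-2}\sum_{z\in\Gamma(r)}P(z)$ differs from $\int_{\Gamma(r)}P$ by

$$O\Big(\delta+\sum_{\ell\ne0}(\sigma\|\ell\|)^{-3/2}(1+\delta\sigma\|\ell\|)^{-2}\Big)=O\big(\delta+\sigma^{-2}\delta^{-1/2}\big).$$

Choose $\delta=\sigma^{-4/3}$. Since $\sigma^{-4/3}/h=N\sigma^{-7/3}\to0$, we obtain

$$\sigma^{-2}\sum_{z\ \text{in the window}}P(z)=\int_{\Gamma(1)}P+O(h^2+\sigma^{-4/3})=\int_{\Gamma(1)}P+o(h). \tag{A.7}$$

By adding a constant, (A.7) extends to polynomials of any sign.

It remains to compute two integrals. Write the normal vector $Z$ as $R\omega$, with $\omega^\top M\omega=1$. Then $R$ and $\omega$ are independent, $\mathbb ER^2=2$, and $\mathbb ER^4=8$. The boundary of $\Gamma(1)$ in direction $\omega$ lies at radius $1-\frac12hC(\omega)+O(h^2)$. Integrating in these polar coordinates, the mean of $z$ over $\Gamma(1)$ is

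$$-h\,\mathbb E[\omega C(\omega)]+O(h^2)=-\tfrac18h\,\mathbb E[ZC(Z)]+O(h^2),$$

and the mean of $B(z)$ is $\frac14b+O(h)$. With (A.1) and (A.7),

$$T(y)-X(s)=\tfrac14h^2\Big(\tfrac12b_\perp-AM^{-1}\nabla E\Big)+o(h^2).$$

Projecting on the graph as after (A.4) preserves the bound $\|\nu\|\le K_0$, and gives

$$s_{j+1}=s_j+\tfrac14h^2\big(-M^{-1}\nabla E(s_j)+o(1)\big).$$

Lemma 2 now gives the convergence of the trajectories. The compactness argument of Theorem 2(a) gives the convergence of the filtered image. ∎

## References

[1] R. Abeyaratne, C. Chu, and R. D. James, "Kinetics of materials with wiggly energies: Theory and application to the evolution of twinning microstructures in a Cu-Al-Ni shape memory alloy," *Philosophical Magazine A*, vol. 73, pp. 457–497, 1996.

[2] E. Arias-Castro, D. Mason, and B. Pelletier, "On the estimation of the gradient lines of a density and the consistency of the mean-shift algorithm," *J. Machine Learning Research*, vol. 17, 2016, with errata.

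[3] E. Arias-Castro and W. Qiao, "Clustering by hill-climbing: Consistency results," arXiv:2202.09023, 2022.

[4] D. Barash and D. Comaniciu, "A common framework for nonlinear diffusion, adaptive smoothing, bilateral filtering and mean shift," *Image and Vision Computing*, vol. 22, pp. 73–81, 2004.

[5] A. Buades, B. Coll, and J.-M. Morel, "Neighborhood filters and PDE's," *Numerische Mathematik*, vol. 105, pp. 1–34, 2006.

[6] Y. Cheng, "Mean shift, mode seeking, and clustering," *IEEE Trans. Pattern Anal. Machine Intell.*, vol. 17, pp. 790–799, 1995.

[7] K. C. Ciesielski and J. K. Udupa, "A framework for comparing different image segmentation methods and its use in studying equivalences between level set and fuzzy connectedness frameworks," *Computer Vision and Image Understanding*, vol. 115, pp. 721–734, 2011.

[8] R. R. Coifman and S. Lafon, "Diffusion maps," *Applied and Computational Harmonic Analysis*, vol. 21, pp. 5–30, 2006.

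[9] D. Comaniciu and P. Meer, "Mean shift analysis and applications," in *Proceedings 7th International Conference on Computer Vision*, 1999, pp. 1197–1203.

[10] D. Comaniciu and P. Meer, "Mean shift: A robust approach toward feature space analysis," *IEEE Trans. Pattern Anal. Machine Intell.*, vol. 24, pp. 603–619, 2002.

[11] J. Fairfield, "Toboggan contrast enhancement for contrast segmentation," in *Proceedings 10th International Conference on Pattern Recognition*, 1990, pp. 712–716.

[12] K. Fukunaga and L. D. Hostetler, "The estimation of the gradient of a density function, with applications in pattern recognition," *IEEE Trans. Information Theory*, vol. 21, pp. 32–40, 1975.

[13] D. Garreau, "How to scale hyperparameters for quickshift image segmentation," arXiv:2201.09286, 2022.

[14] A. Kharitenko, Z. Shen, R. De Santi, N. He, and F. Dörfler, "Landing with the score: Riemannian optimization through denoising," arXiv:2509.23357, 2025.

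[15] G. Menon, "Gradient systems with wiggly energies and related averaging problems," *Archive for Rational Mechanics and Analysis*, vol. 162, pp. 193–246, 2002.

[16] L. Najman and M. Schmitt, "Watershed of a continuous function," *Signal Processing*, vol. 38, pp. 99–112, 1994.

[17] S. Paris and F. Durand, "A topological approach to hierarchical segmentation using mean shift," in *Proceedings of 2007 IEEE Conference on Computer Vision and Pattern Recognition*, 2007.

[18] N. Sochen, R. Kimmel, and R. Malladi, "A general framework for low level vision," *IEEE Trans. Image Process.*, vol. 7, pp. 310–318, 1998.

[19] E. M. Stein, *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals*. Princeton University Press, 1993.

[20] C. Tomasi and R. Manduchi, "Bilateral filtering for gray and color images," in *Proceedings 6th International Conference on Computer Vision*, 1998, pp. 839–846.

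[21] R. Yamasaki and T. Tanaka, "Convergence analysis of mean shift," arXiv:2305.08463, 2023.
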